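# Can Random Cone-wise Linear Systems Keep Switching Forever?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cone-wise linear system of Dessertaine and Bouchaud, in which $\mathbf v\in\mathbb R^N$ is multiplied by one of two independent, rotationally invariant symmetric matrices, according to the sign of its first component. At finite $N$ a typical trajectory is expected to end up trapped in a half-space. We ask what the other trajectories can do. We assume locally regular spectra whose upper edge exceeds the lower edge in modulus, as for GOE matrices with any positive shift. With probability tending to one, *every* infinite sequence of persistence times larger than $N^{1+\varepsilon}$ is then realised exactly by some trajectory. In particular the angular dynamics has positive topological entropy, and the Lyapunov exponent need not exist when the two upper edges differ. The mechanism is a family of heteroclinic cycles between bulk eigenvectors of equal rank. A macroscopic window of ranks in the dominant part of the spectra carries $N^{1-4\theta(2)+o(1)}=N^{1/4+o(1)}$ such cycles, where $\theta(2)=3/16$ is the persistence exponent of two-dimensional diffusion.

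---

When an equilibrium lies on a threshold, the linear law obeyed by a small perturbation depends on its direction. Stability then cannot be read off a single spectrum, and deciding it is NP-hard even with two regions [1]. In the tradition of May [2], Dessertaine and Bouchaud [3] proposed to study a large random instance,

$$
\mathbf v(t+1)=\begin{cases}\mathbb A\mathbf v(t),& \mathbf e\cdot\mathbf v(t)>0,\\ \mathbb B\mathbf v(t),& \mathbf e\cdot\mathbf v(t)<0,\end{cases}\tag{1}
$$

where $\mathbf e=(1,0,\dots,0)$ and $\mathbb A,\mathbb B$ are independent symmetric $O(N)$-invariant matrices. The persistence times $\tau_1,\tau_2,\dots$ are the durations of the successive stays in the two half-spaces.

For $N=\infty$, Ref. [3] relates these times to the persistence of a diffusing field, whose dimension $d$ is set by the shape of the spectral edge. Treating them as independent, it finds that $\lambda(t)=t^{-1}\ln\|\mathbf v(t)\|$ keeps fluctuating. For finite $N$, it argues from scaling and simulations that the fluctuations stop: the trajectory is captured by one half-space and grows at the rate of the top eigenvalue there.

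This picture concerns typical initial conditions, whereas stability involves all of them. The distinction is stressed by Simpson [4], who studies continuous cone-wise linear maps through the invariant measures of the induced map on the sphere, and notes that this map can be chaotic in planar examples. For piecewise affine maps, chaos has been proved in every dimension in specially chosen regions of parameters [5]. We know of no such result for a typical large pair $\mathbb A,\mathbb B$.

In this letter we ask which infinite switching sequences a fixed, typical, finite system (1) can perform. One might expect very few. If $\mathbb A=\mathbb B$ is positive definite, Descartes' rule of signs allows at most $N-1$ switches.

Let $\alpha_1>\dots>\alpha_N$ and $\beta_1>\dots>\beta_N$ be the eigenvalues, assumed almost surely simple, with unit eigenvectors $\mathbf a_k$ and $\mathbf b_k$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. We make three assumptions on each spectrum.

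**(A1)** The empirical distribution converges in probability to a density $\rho$ on $[\nu_-,\nu_+]$, positive and locally Lipschitz in the interior. The smallest eigenvalue converges in probability to $\nu_-$, and $\nu_+>|\nu_-|$.

**(A2)** For each compact interval $\mathcal J\subset(\nu_-,\nu_+)$ and each $\varepsilon>0$ there is $c>0$ such that, w.h.p., every interval $J\subset\mathcal J$ of length at least $N^{-1+\varepsilon}$ contains $(1+O(N^{-c}))N\int_J\rho$ eigenvalues.

**(A3)** For the same $\mathcal J$ and $\varepsilon$, the number of gaps in $\mathcal J$ shorter than $N^{-1-\varepsilon}$ is $o(N)$ in probability.

These hold for a GOE matrix plus any positive multiple of the identity [6,7]. They also hold for independent eigenvalues drawn from a density as in (A1), such as the Beta laws on $[0,1]$ used in [3]. We write $r_1=\ln\nu_{+,\mathbb A}$ and $r_2=\ln\nu_{+,\mathbb B}$.

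**Theorem 1.** *Assume (A1)–(A3) and fix $\varepsilon>0$. With high probability the pair $\mathbb A,\mathbb B$ has the following properties.*

*(i) Every infinite sequence of integers $\tau_k\ge N^{1+\varepsilon}$ is the sequence of persistence times of a trajectory of (1).*

*(ii) The induced map on the unit sphere has a compact forward-invariant set, disjoint from $\mathbf e^\perp$, on which its topological entropy is at least $N^{-1-\varepsilon}$.*

*(iii) If $r_1<r_2-\varepsilon$, every closed subinterval of $[r_1,r_2-\varepsilon]$, possibly a single point, is the set of limit points of $\lambda(t)$ for a trajectory that switches infinitely often.*

Thus when $\nu_{+,\mathbb A}<1<\nu_{+,\mathbb B}$, some perturbations of the finite system are exponentially small and exponentially large at arbitrarily late times. The matrices are fixed throughout, and no independence of persistence times is assumed.

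These trajectories are organised by the bulk of the spectrum. Let $\mathcal A_{\le i}$ be the span of $\mathbf a_1,\dots,\mathbf a_i$, and define $\mathcal A_{\ge i}$, $\mathcal B_{\le i}$, and so on, in the same way. A trajectory that leaves the direction $\mathbf a_i$, crosses $\mathbf e^\perp$ once and converges to the direction $\mathbf b_j$ must pass through $\mathcal A_{\le i}\cap\mathcal B_{\ge j}$. This space is almost surely trivial when $j>i$, so a round trip needs equal ranks. We therefore introduce the unit vectors, almost surely unique up to sign,

$$
\mathbf x_i\in\mathcal A_{\le i}\cap\mathcal B_{\ge i},\qquad \mathbf y_i\in\mathcal B_{\le i}\cap\mathcal A_{\ge i}.
$$

Let $\gamma_*$ be the smaller of the two values of $\int_{|\nu_-|}^{\nu_+}\rho$. Fix $0<\gamma_1<\gamma_2<\gamma_*$, and let $I$ be the set of integers in $[\gamma_1N,\gamma_2N]$. We call a rank $i\in I$ *connected* if, for one choice of the sign of $\mathbf x_i$,

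$$
\mathbf e\cdot\mathbb A^{-t}\mathbf x_i>0\quad(t\ge1),\qquad \mathbf e\cdot\mathbb B^{t}\mathbf x_i<0\quad(t\ge0).\tag{2}
$$

We call it *cyclic* if in addition, for one choice of the sign of $\mathbf y_i$,

$$
\mathbf e\cdot\mathbb B^{-t}\mathbf y_i<0\quad(t\ge1),\qquad \mathbf e\cdot\mathbb A^{t}\mathbf y_i>0\quad(t\ge0).\tag{3}
$$

Inverses are taken on $\mathcal A_{\le i}$ and $\mathcal B_{\le i}$. A cyclic rank is a heteroclinic cycle of (1), from the direction $\mathbf a_i$ to the direction $\mathbf b_i$ and back.

**Theorem 2.** *Assume (A1) and (A2). In probability, $I$ contains $N^{5/8+o(1)}$ connected ranks and $N^{1/4+o(1)}$ cyclic ranks.*

To see where the exponents come from, expand

$$
\mathbf e\cdot(\mathbb B/\beta_i)^t\mathbf x_i=\sum_{k\ge i}(\mathbf e\cdot\mathbf b_k)(\mathbf x_i\cdot\mathbf b_k)(\beta_k/\beta_i)^t .
$$

The vector $\mathbf x_i$ sees a spectrum cut off sharply at $\beta_i$, where the density does not vanish. In the dictionary of [3], this artificial edge has $d=2$, whatever the shape of the true edge. The normalised correlator is close to $2\sqrt{ts}/(t+s)$ up to times of order $N$, after which the first term takes over. Keeping a constant sign therefore costs $N^{-\theta(2)}$, and Poplavskyi and Schehr [8] found $\theta(2)=3/16$.

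A connection has two such half-trajectories and a cycle has four. So a rank is cyclic with probability $N^{-3/4+o(1)}$, which is also the probability that a Kac polynomial of even degree $N$ has no real root [8,9]. The exact value of $\theta(2)$ matters here, since cycles are abundant because $\theta(2)<1/4$.

The proofs are in the Supplementary Material. The main work is to control the dependence between the four half-trajectories and between different ranks, all of which are built from the same two matrices. Passing from one cycle to arbitrary itineraries follows Smale's horseshoe principle [10], which we need with explicit bounds in $N$.

In conclusion, under (A1)–(A3) a finite cone-wise linear system retains every sufficiently slow switching pattern. Two limits of the result should be stated. First, we construct special initial conditions and prove nothing about randomly chosen ones, so there is no conflict with the simulations of [3]. Second, the exactly centred GOE, also simulated in [3], violates (A1). There the decoupling of even and odd times should double the exponent and remove the cycles (2)–(3). We have not proved this, and we do not know whether connections with several crossings restore Theorem 1 in that case.

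**References**

[1] V. D. Blondel and J. N. Tsitsiklis, Automatica **35**, 479 (1999).
[2] R. M. May, Nature **238**, 413 (1972).
[3] T. Dessertaine and J.-P. Bouchaud, *Will random cone-wise linear systems be stable?*, arXiv:2201.01324.
[4] D. J. W. Simpson, *The stability of fixed points on switching manifolds of piecewise-smooth continuous maps*, arXiv:1612.02932.
[5] I. Ghosh and D. J. W. Simpson, *Robust chaos in $\mathbb R^n$*, arXiv:2410.22563.
[6] L. Erdős, H.-T. Yau and J. Yin, Adv. Math. **229**, 1435 (2012).
[7] H. Nguyen, T. Tao and V. Vu, Probab. Theory Relat. Fields **167**, 777 (2017).
[8] M. Poplavskyi and G. Schehr, Phys. Rev. Lett. **121**, 150601 (2018).
[9] A. Dembo, B. Poonen, Q.-M. Shao and O. Zeitouni, J. Amer. Math. Soc. **15**, 857 (2002).
[10] S. Smale, Bull. Amer. Math. Soc. **73**, 747 (1967).
[11] A. Dembo and S. Mukherjee, Ann. Probab. **43**, 85 (2015).
[12] W. FitzGerald, R. Tribe and O. Zaboronski, *Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems*, Ann. Probab. **50** (2022), arXiv:2107.14504.
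[13] E. Nelson, J. Funct. Anal. **12**, 211 (1973).

---

# Supplementary Material: *Can Random Cone-wise Linear Systems Keep Switching Forever?*

Throughout, $\ell=\ln N$ and $N$ is large. Positive constants $c,C$ may depend on the ensembles, on $\gamma_1,\gamma_2$ and on $\varepsilon$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability smaller than every power of $N$. Polynomially many such events can be imposed together. By rotational invariance we may take $\mathbf e=\mathbf g/\|\mathbf g\|$, where $\mathbf g$ is a standard Gaussian vector independent of $\mathbb A,\mathbb B$.

We use three published results.

**(P1)** If $X$ is the centred stationary Gaussian process with covariance $\operatorname{sech}((s-s')/2)$, and $\delta_R\to0$ as $R\to\infty$, then $\mathbb P(\inf_{[0,R]}X\ge-\delta_R)=e^{-(3/16+o(1))R}$.

**(P2)** For independent standard Gaussians $\xi_j$, the polynomial $\sum_{j=0}^n\xi_j\zeta^j$ is positive on $[0,1]$ with probability $n^{-3/16+o(1)}$.

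These are Lemma 1.1 and Theorem 1.3(a) of [11], with the value of the exponent from [8] and [12, §3.1].

**(P3)** Suppose that events $E,E'$ depend only on the projections of $\mathbf g$ on subspaces $V,V'$, and that $|\mathbf w\cdot\mathbf w'|\le\varrho$ for all unit vectors $\mathbf w\in V$, $\mathbf w'\in V'$. Then $\mathbb P(E\cap E')\le(\mathbb P(E)\mathbb P(E'))^{1/(1+\varrho)}$.

This is the two-function form of Gaussian hypercontractivity [13].

## I. Geometry of the connecting vectors

### A. Coordinates and overlaps

We call $(\mathbf a_k)$ and $(\mathbf b_k)$ the two *frames*. They may be taken to be independent Haar bases, independent of the eigenvalues. In a given frame, $\Pi_J$ is the orthogonal projection on the basis vectors with index in $J$. Signs of vectors play no role in this section.

The *support* of $\mathbf x_i$ is $[1,i]$ in the $\mathbb A$-frame and $[i,N]$ in the $\mathbb B$-frame. For $\mathbf y_i$ the two are exchanged. Comparing supports gives

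$$
\mathbf x_i\cdot\mathbf y_j=0\ \ (i\ne j),\qquad \mathbf x_i\cdot\mathbf y_i=(\mathbf x_i\cdot\mathbf a_i)(\mathbf y_i\cdot\mathbf a_i)=(\mathbf x_i\cdot\mathbf b_i)(\mathbf y_i\cdot\mathbf b_i).\tag{S1}
$$

Given $\mathcal A_{\le i}$ and the $\mathbb B$-frame, the line $\mathbb R\mathbf x_i$ is fixed and $(\mathbf a_1,\dots,\mathbf a_i)$ is a Haar basis of $\mathcal A_{\le i}$. So the coordinates of $\mathbf x_i$ on its support form, up to sign, a uniform unit vector. The same holds in the other frame and for $\mathbf y_i$. In particular $\mathbf x_i\cdot\mathbf y_i\ne0$ almost surely, and both $(\mathbf x_j)$ and $(\mathbf y_j)$ are bases of $\mathbb R^N$.

**Lemma 1.** *W.o.p. the following hold for all $i<j$ in $I$, all $\mathbf u,\mathbf u'\in\{\mathbf x_i,\mathbf y_i,\mathbf x_j,\mathbf y_j\}$ and both frames.*

*(a) Every coordinate of $\mathbf u$, and also $\mathbf a_i\cdot\mathbf b_i$ and $\mathbf a_j\cdot\mathbf b_j$, has modulus at most $\ell/\sqrt N$.*

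*(b) $|\mathbf x_i\cdot\mathbf x_j|$ and $|\mathbf y_i\cdot\mathbf y_j|$ are at most $\ell/\sqrt{j-i}$.*

*(c) If $J$ is an interval in the intersection $H$ of the supports of $\mathbf u$ and $\mathbf u'$, then*

$$
\Big|\mathbf u\cdot\Pi_J\mathbf u'-\frac{|J|}{|H|}\,\mathbf u\cdot\mathbf u'\Big|\le\frac{\ell^3\sqrt{|J|}}{N}.
$$

*Proof.* Part (a) is the usual tail bound for a uniform unit vector in dimension at least $cN$.

For (b), condition on $\mathcal A_{\le j}$ and the $\mathbb B$-frame. This fixes $\mathbb R\mathbf x_j$ and the space $\mathcal L=\mathcal A_{\le j}\cap\mathcal B_{\ge i}$, of dimension $j-i+1$. The line $\mathbb R\mathbf x_i=\mathcal A_{\le i}\cap\mathcal L$ is equivariant under rotations of $(\mathbf a_1,\dots,\mathbf a_j)$ that preserve $\mathcal L$. It is therefore uniform in $\mathcal L$, which gives the first bound. The second follows by exchanging the frames.

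For (c), permuting the frame vectors indexed by $H$ preserves the law and changes neither $\mathbf u$ nor $\mathbf u'$. The products of coordinates $u_ku'_k$, $k\in H$, are thus exchangeable. They sum to $\mathbf u\cdot\mathbf u'$ and are bounded by $\ell^2/N$ w.o.p. Hoeffding's inequality for sampling without replacement gives (c). ∎

### B. Arms and their near-orthogonality

An *arm* of rank $i\in I$ is a vector $\mathbf u\in\{\mathbf x_i,\mathbf y_i\}$ together with a frame. There is one arm for each half-trajectory in (2)–(3). We relabel the support by the distance $k=0,\dots,K$ from $i$, so that $cN\le K<N$. The frame vector at $k=0$ is the *pivot*. Let $\mathbf u_{\le k}$ be the projection of $\mathbf u$ on the labels $0,\dots,k$, and put $m_k=\|\mathbf u_{\le k}\|^2$. Lemma 1 gives

$$
m_k\le\frac{\ell^2(k+1)}N,\qquad m_k=\frac{k+1}{K+1}+O\Big(\frac{\ell^3\sqrt{k+1}}N\Big).\tag{S2}
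$$

Set $\eta=\ell^{-7}$. The *grid* consists of the integers $\lfloor K(1+\eta)^{-n}\rfloor$, $n\ge0$. The *blocks* are $\{0\}$ and the intervals $(k',k'']$ between consecutive grid points. There are $O(\ell^8)$ blocks. A block containing $k$ has length at least $\eta k/4$, and at most $2\eta k$ unless it is a singleton.

The *arm space* $V$ is spanned by the orthogonal vectors $\Pi_J\mathbf u$, with $J$ a block. It contains the pivot and $\mathbf u$. Let $V^\circ$ be their orthogonal complement in $V$. We give $V^\circ$ the orthonormal basis produced by Gram–Schmidt from the pivot, $\mathbf u$ and the block vectors, in this order. Let $\mathcal F_i$ consist of $\mathbf a_i,\mathbf b_i,\mathbf x_i,\mathbf y_i$ and the bases of the four spaces $V^\circ$.

**Lemma 2.** *W.o.p., for all $i,j\in I$:*

*(a) distinct members of $\mathcal F_i$ have inner product at most $\ell/\sqrt N$ in modulus;*

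*(b) if $|i-j|\ge N^{1/8}$, unit vectors of $\operatorname{span}\mathcal F_i$ and $\operatorname{span}\mathcal F_j$ have inner product at most $N^{-1/60}$ in modulus.*

*Proof.* (a) For the first four vectors, use Lemma 1(a) and (S1). Next consider the arm of $\mathbf x_i$ in the $\mathbb A$-frame. Rotate this frame by a Haar orthogonal transformation of $\mathcal A_{<i}\cap\mathbf x_i^\perp$. This preserves the law. Each basis vector of $V^\circ$ becomes a uniform unit vector in dimension $i-2$, and all other members of $\mathcal F_i$ are unchanged. This gives the bound. The other three arms are treated in the same way.

(b) By (a), a unit vector of $\operatorname{span}\mathcal F_i$ is a sum of eight vectors of norm at most 2, each in an arm space. Since there are $O(\ell^8)$ blocks, it suffices to prove

$$
|\mathbf w\cdot\mathbf w'|\le CN^{-1/50},\qquad \mathbf w=\frac{\Pi_J\mathbf u}{\|\Pi_J\mathbf u\|},\quad \mathbf w'=\frac{\Pi_{J'}\mathbf u'}{\|\Pi_{J'}\mathbf u'\|},\tag{S3}
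$$

for blocks of two arms, one of each rank. Take $i<j$.

*Same frame.* Here we also allow $J$ or $J'$ to be the whole support. We may assume that $J\cap J'\neq\emptyset$ and $|J|\le|J'|$. A common index is at distance at least $(j-i)/2$ from one of the pivots, so $|J'|\ge N^{1/10}$. Lemma 1(c) then gives $\|\Pi_{J'}\mathbf u'\|^2\ge|J'|/(2N)$.

If $|J|\le N^{1/20}$, then $|\mathbf w\cdot\mathbf w'|\le\|\Pi_J\mathbf u'\|/\|\Pi_{J'}\mathbf u'\|\le2\ell N^{-1/40}$.

Otherwise we also have $\|\Pi_J\mathbf u\|^2\ge|J|/(2N)$. By (S1) and Lemma 1(b), either $\mathbf u\cdot\mathbf u'=0$, or $|H|\ge cN$ and $|\mathbf u\cdot\mathbf u'|\le\ell N^{-1/16}$. Lemma 1(c), applied to $J\cap J'$, gives $|\mathbf w\cdot\mathbf w'|\le C\ell N^{-1/16}+2\ell^3N^{-1/20}$.

*Different frames.* Exchanging $\mathbb A$ and $\mathbb B$ if necessary, assume that the vector of rank $i$ is $\mathbf x_i$. Let $\mathbf w$ be the block vector taken in the $\mathbb A$-frame. Rotate that frame by a Haar element of the following group:

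- $O(\mathcal A_{\le i}\cap\mathbf x_i^\perp)$, if $\mathbf u=\mathbf x_i$;
- $O(\mathcal A_{\ge j}\cap\mathbf y_j^\perp)$, if $\mathbf u=\mathbf y_j$;
- $O(\mathcal L\cap\mathbf x_i^\perp\cap\mathbf x_j^\perp)\times O(\mathcal A_{\le j}\cap\mathcal L^\perp)$, if $\mathbf u=\mathbf x_j$.

Each operation preserves the law. For the third, condition on $\mathcal A_{\le j}$ and the $\mathbb B$-frame. The group $O(\mathcal L\cap\mathbf x_j^\perp)\times O(\mathcal A_{\le j}\cap\mathcal L^\perp)$ preserves the conditional law and moves $\mathbb R\mathbf x_i$ equivariantly. So the stabiliser of $\mathbf x_i$ preserves the law conditioned further on $\mathbb R\mathbf x_i$.

In each case $\mathbf u,\mathbf u',\mathbf w'$ are unchanged, while $\mathbf w$ is rotated within spaces of dimension at least $cN^{1/8}$. Hence, w.o.p.,

$$
\mathbf w\cdot\mathbf w'=P\mathbf w\cdot\mathbf w'+O(\ell N^{-1/16}),
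$$

where $P$ projects on $\mathbf u$ in the first two cases and on $\operatorname{span}(\mathbf u,\mathbf u')$ in the third. By the same-frame bound, $\mathbf u\cdot\mathbf u'$, $\mathbf w\cdot\mathbf u'$ and $\mathbf u\cdot\mathbf w'$ are all $O(N^{-1/50})$. So is $P\mathbf w\cdot\mathbf w'$, which proves (S3). ∎

## II. Persistence along one arm

### A. Mapping to a Gaussian walk

Fix $\varepsilon\in(0,1/100)$. For an arm, let $q_k$ be $\alpha_i/\alpha_{i-k}$, $\beta_{i+k}/\beta_i$, $\beta_i/\beta_{i-k}$ or $\alpha_{i+k}/\alpha_i$, following the order of the four conditions in (2)–(3).

By (A1), w.h.p. the eigenvalues of rank in $I$ stay in a fixed compact subset of $(|\nu_-|,\nu_+)$. So, for a small constant $\omega_*>0$,

$$
1=q_0>q_1>\dots>q_K\ge-e^{-\omega_*}.
$$

For $0\le\omega\le\omega_*$, put $k(\omega)=\max\{k:q_k\ge e^{-\omega}\}$ and $M(\omega)=m_{k(\omega)}$. By (A2) and (S2), w.h.p. every arm satisfies

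$$
k(\omega)+1\le CN\omega,\qquad M(\omega)=\kappa\omega\,\big(1+O(\omega+N^{-c})\big)\qquad\big(\tfrac12N^{-1+\varepsilon}\le\omega\le\omega_*\big).\tag{S4}
$$

Here $\kappa=N\alpha_i\rho(\alpha_i)/(K+1)$, or its analogue for $\mathbb B$, lies between two positive constants. We take $\omega_*$ small enough that $M(\omega)/(\kappa\omega)\in[1/2,2]$ in this range.

Until the end of Section III we fix matrices for which these facts and Lemmas 1 and 2 hold. All estimates are uniform over such matrices and over $i\in I$.

Define $S_k=\pm\,\mathbf g\cdot\mathbf u_{\le k}$, with the sign $+$ in the $\mathbb A$-frame and $-$ in the $\mathbb B$-frame. This walk has independent Gaussian increments and $\operatorname{Var}S_k=m_k$. For a sequence $s=(s_0,\dots,s_K)$, with $s_{-1}=0$, set

$$
\mathcal Ts(t)=\sum_{k=0}^K(s_k-s_{k-1})q_k^t,\qquad \mathcal P=\{s:\ \mathcal Ts(t)>0\text{ for }t=1,2,\dots\}.
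$$

The part $t\ge1$ of each condition in (2)–(3) says exactly that $S\in\mathcal P$ for the corresponding arm. Summation by parts gives

$$
\Big|\mathcal Ts(t)-\int_0^{\omega_*}te^{-\omega t}s_{k(\omega)}\,d\omega\Big|\le3e^{-\omega_*t}\max_{k\ge k(\omega_*)}|s_k|,\tag{S5}
$$

because the sequence $e^{-\omega_*t},q_{k(\omega_*)+1}^t,\dots,q_K^t,0$ has total variation at most $3e^{-\omega_*t}$.

We use the norm $\|s\|_*=\max_k|s_k|\sqrt{N/(k+1)}$, and write $\mathcal N(S)$ for the closed ball of radius $4/\ell$ around $S$. An arm is *regular* if $m_k\ge(k+1)/(\ell N)$ for all $k$.

**Lemma 3.** *Condition the walk on $S_0=p\sqrt{m_0}$ and $S_K=z$.*

*(a) If $|p|,|z|\le\ell$, then $\mathbb P(\mathcal N(S)\cap\mathcal P\ne\emptyset)\le N^{-3/16+\varepsilon}$.*

*(b) If the arm is regular, $1\le p\le2$ and $|z|\le2$, then $\mathbb P(\mathcal N(S)\subset\mathcal P)\ge N^{-3/16-2\varepsilon}$.*

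For the proof, we represent the conditioned walk by a standard Brownian motion $W$:

$$
S_k=p\sqrt{m_0}+W(m_k)-W(m_0)+D\,(m_k-m_0),\qquad D=\frac{z-p\sqrt{m_0}-W(1)+W(m_0)}{1-m_0}.\tag{S6}
$$

Let $\Omega$ be the event that $|W(m)-W(m')|\le\ell\sqrt{|m-m'|+N^{-2}}$ on $[0,1]$ and that $|W(m)|\le\ell m$ for $m\ge1$. It holds w.o.p.

### B. Proof of the upper bound

Let $Y(t)=\int_0^\infty te^{-\omega t}W(\kappa\omega)\,d\omega$. Its covariance is $\kappa/(t+t')$. So $\sqrt{2t/\kappa}\,Y(t)$, as a function of $\ln t$, is the process of (P1).

Work on $\Omega$ and take $s\in\mathcal N(S)$. By (S2) and (S6), $|S_k-W(m_k)|\le C\ell^2/\sqrt N+C\ell m_k$. With (S4), this gives

$$
|s_{k(\omega)}-W(\kappa\omega)|\le\begin{cases}C\ell^2N^{(-1+\varepsilon)/2},&\omega\le N^{-1+\varepsilon},\\ C\sqrt\omega/\ell,&N^{-1+\varepsilon}\le\omega\le N^{-\varepsilon}.\end{cases}
$$

Also $\max_k|s_k|\le C\ell$. For integers $t\in[N^{2\varepsilon},N^{1-2\varepsilon}]$, the range $\omega>N^{-\varepsilon}$ and the remainder in (S5) therefore contribute $O(\ell e^{-N^\varepsilon})$. Hence

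$$
|\mathcal Ts(t)-Y(t)|\le\frac{C}{\ell\sqrt t}.
$$

On $\Omega$ we also have $|Y'(t)|\le C\ell t^{-3/2}$ in this window. So if some $s\in\mathcal N(S)$ belongs to $\mathcal P$, then $\sqrt t\,Y(t)\ge-C/\ell$ for all real $t$ in the window. By (P1), this has probability $N^{-(3/16)(1-4\varepsilon)+o(1)}$, which proves (a).

### C. Proof of the lower bound

We first make the middle of the walk a positive Kac polynomial, and then shift the path to absorb all errors.

Put $n_1=\lceil N^\varepsilon\rceil$, $n_2=\lfloor N^{1-\varepsilon}\rfloor$, $\sigma_j=\kappa n_j/N$ and $\xi_n=W(\kappa n/N)-W(\kappa(n-1)/N)$. Then $m_0<\sigma_1<\sigma_2<1$. Consider three independent events:

- $W-W(m_0)\ge-\frac12\sqrt{m_0}$ on $[m_0,\sigma_1]$;
- $\sum_{n_1<n\le n_2}\xi_n\zeta^n>0$ for all $\zeta\in(0,1]$;
- $-\sqrt{\sigma_2/\ell}\le W-W(\sigma_2)\le1$ on $[\sigma_2,1]$.

The first has probability at least $c\sqrt{m_0/\sigma_1}$, by the reflection principle. The second has probability at least $N^{-3/16}$, by (P2). The third has probability at least $c\sqrt{\sigma_2/\ell}$, since it suffices to reach $1/2$ before the lower barrier and then stay in $[0,1]$ for a unit time. As $m_0\ge1/(\ell N)$, their intersection $G$ with $\Omega$ satisfies

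$$
\mathbb P(G)\ge c\,\ell^{-1}N^{-3/16-\varepsilon}.
$$

Let $\Sigma(\omega)=\sum_{n_1<n\le\min(n_2,N\omega)}\xi_n$. On $G$ we have $|\Sigma|\le1$, $|W|\le2$ on $[0,1]$, and

$$
\int_0^\infty te^{-\omega t}\Sigma(\omega)\,d\omega=\sum_n\xi_ne^{-nt/N}>0\qquad(t>0).\tag{S7}
$$

We claim that on $G$, for $\omega\le\omega_*$ and $m=M(\omega)$,

$$
W(m)-W(m_0)\ge\Sigma(\omega)-\tfrac12\sqrt{m_0}-2\sqrt{m/\ell}.\tag{S8}
$$

Split the increment at $\sigma_1$ and $\sigma_2$. The first piece is at least $-\frac12\sqrt{m_0}$, and the last is at least $-\sqrt{m/\ell}$. The middle piece and $\Sigma(\omega)$ are the values of $W-W(\sigma_1)$ at the points of $[\sigma_1,\sigma_2]$ nearest to $m$ and to $\kappa\lfloor N\omega\rfloor/N$. By (S4), these two points coincide unless $\frac12N^{-1+\varepsilon}\le\omega\le2N^{-\varepsilon}$, and in that range they differ by $O(N^{-c}m)$. On $\Omega$ the two values thus differ by at most $\sqrt{m/\ell}$. This proves (S8).

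Now let $\psi(m)=\max\{0,\min(m-m_0,\,M(\omega_*)-m)\}$, and for a constant $L>5$ set

$$
h(m)=6\ell^{-1/2}(\sqrt m-\sqrt{m_0})+L\psi(m)\qquad(m_0\le m\le1).
$$

Extend $h$ by constants outside $[m_0,1]$. Its energy $\int h'^2$ is at most $18\ell^{-1}\ln(1/m_0)+2L^2=O(1)$. The Cameron–Martin formula and Hölder's inequality give

$$
\mathbb P(G)\le\mathbb P(G+h)^{1/(1+\varepsilon)}\exp\Big(\frac1{2\varepsilon}\int h'^2\Big),
$$

so $\mathbb P(G+h)\ge N^{-3/16-2\varepsilon}$.

Build $S$ by (S6) from a path in $G+h$, and take $s\in\mathcal N(S)$. Then $|D|\le5$, and $|s_k|\le8$ for $k\ge k(\omega_*)$, where $\psi$ vanishes. Regularity gives $|s_k-S_k|\le4\sqrt{m_k/\ell}$. Using (S8) and $p\ge1$, we obtain

$$
s_{k(\omega)}\ge\Sigma(\omega)+L\psi(m)-5(m-m_0),\qquad m=M(\omega).
$$

Put $\omega'=\omega_*/8$. For $\omega\le\omega'$ we have $m\le M(\omega_*)/2$, so $\psi(m)=m-m_0$. For $\omega\in[\omega'/2,\omega']$ this is at least $c$. Hence (S5) and (S7) give, for every integer $t\ge1$,

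$$
\mathcal Ts(t)\ge c(L-5)\big(e^{-\omega't/2}-e^{-\omega't}\big)-30e^{-\omega't}\ge e^{-\omega't}\big[c(L-5)(e^{\omega'/2}-1)-30\big].
$$

This is positive when $L$ is a large enough constant, which proves (b). ∎

## III. Number of heteroclinic cycles

### A. Decoupling the four arms

By (S1), we can choose the signs of $\mathbf x_i,\mathbf y_i,\mathbf b_i$ so that all four pivot coordinates are positive. For each arm, $p$ and $z$ are then the inner products of $\pm\mathbf g$ with the pivot and with $\mathbf u$.

Let $\widehat S_k$ be the value of $S$ at the last grid point not exceeding $k$. By Lemma 1(a), $S_k-\widehat S_k$ has variance at most $2\ell^{-5}k/N$. So, w.o.p.,

$$
\|S-\widehat S\|_*\le1/\ell.\tag{S9}
$$

Let $\boldsymbol\chi$ list the inner products of $\mathbf g$ with the members of $\mathcal F_i$, and let $\Gamma$ be their Gram matrix. Then $\widetilde{\boldsymbol\chi}=\Gamma^{-1/2}\boldsymbol\chi$ is a standard Gaussian vector. By Lemma 2(a), $\|\widetilde{\boldsymbol\chi}-\boldsymbol\chi\|\le N^{-1/3}$ w.o.p.

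At a grid point, $S_k$ is a linear form in $\boldsymbol\chi$ of norm at most $2\sqrt{m_k}$. It involves only the entries of the pivot, of $\mathbf u$ and of that arm's space $V^\circ$. Define $\widetilde S_k$ by the same form in $\widetilde{\boldsymbol\chi}$, and fill in between grid points with independent Gaussian bridges.

The four spaces $V^\circ$ use disjoint entries of $\widetilde{\boldsymbol\chi}$. Therefore, given the entries indexed by $\mathbf a_i,\mathbf b_i,\mathbf x_i,\mathbf y_i$, the four walks $\widetilde S$ are independent, and each has the conditioned law of Lemma 3.

The bound (S9) also holds w.o.p. for $\widetilde S$. Indeed, conditioning on $|p|,|z|\le\ell$ lowers the variance of an increment, and gives it a mean of at most $C\ell$ times its original variance. Combining this with (S2) at the grid points, we get, w.o.p.,

$$
\|\widehat S-\widetilde S\|_*\le2/\ell.\tag{S10}
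$$

### B. Upper bound on the count

Suppose that $i$ is cyclic. For one of the four choices of signs of $\mathbf x_i,\mathbf y_i$, all four walks lie in $\mathcal P$. By (S9) and (S10), the four corresponding balls $\mathcal N(\pm\widetilde S)$ then meet $\mathcal P$. Conditional independence and Lemma 3(a) bound the probability of this by $5N^{-3/4+4\varepsilon}$. By Markov's inequality, w.h.p. there are at most $N^{1/4+5\varepsilon}$ cyclic ranks.

### C. Lower bound on the count

Over the law of the frames, the sequence $(m_k)$ is distributed as $\big(\sum_{j\le k}\xi_j^2/\sum_{j\le K}\xi_j^2\big)$, with independent standard Gaussians $\xi_j$. The law of large numbers gives $\inf_{k\ge0}(k+1)^{-1}\sum_{j\le k}\xi_j^2>0$ almost surely. So each arm is regular with probability $1-o(1)$, uniformly in $i$. W.h.p., all but $o(N)$ ranks in $I$ therefore have four regular arms.

Let $I'$ be any set of at least $|I|/2$ such ranks, determined by $\mathbb A,\mathbb B$. For $i\in I'$, let $E_i$ be the event that

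- $\mathbf g\cdot\mathbf x_i\le-\frac12$ and $\mathbf g\cdot\mathbf y_i\ge\frac12$, and
- for each of the four arms, the closed ball of radius $2/\ell$ around $\widehat S$ lies in $\mathcal P$.

This event depends only on the projection of $\mathbf g$ on $\operatorname{span}\mathcal F_i$.

With probability at least $c$, the entries of $\widetilde{\boldsymbol\chi}$ indexed by $\mathbf a_i,\mathbf y_i$ lie in $[1,2]$ and those indexed by $\mathbf b_i,\mathbf x_i$ lie in $[-2,-1]$. Lemma 3(b) then applies to all four walks $\widetilde S$. By (S10),

$$
\mathbb P(E_i)\ge cN^{-3/4-8\varepsilon}.
$$

Let $Z=\sum_{i\in I'}\mathbf 1_{E_i}$, so that $\mathbb EZ\ge cN^{1/4-8\varepsilon}\gg N^{1/8}$. For $|i-j|\ge N^{1/8}$, Lemma 2(b) and (P3) give

$$
\mathbb P(E_i\cap E_j)\le N^{2N^{-1/60}}\,\mathbb P(E_i)\mathbb P(E_j)=(1+o(1))\,\mathbb P(E_i)\mathbb P(E_j).
$$

Hence $\mathbb EZ^2\le(2N^{1/8}+1)\,\mathbb EZ+(1+o(1))(\mathbb EZ)^2$. By Chebyshev's inequality, $Z\ge\frac12\mathbb EZ$ w.h.p.

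On $E_i$, the bound (S9) shows that $i$ is cyclic. Since $\varepsilon$ is arbitrary, this proves Theorem 2 for cyclic ranks. Keeping only the two arms of $\mathbf x_i$ replaces $3/4$ by $3/8$ in both bounds, and proves it for connected ranks. ∎

We also obtain a margin. The constant sequence $1/(\ell\sqrt N)$ has norm $1/\ell$, and its transform $\mathcal T$ equals that constant. Subtracting it from $S$ shows that $\mathcal TS(t)>1/(\ell\sqrt N)$ on $E_i$. Since $\|\mathbf g\|\le2\sqrt N$ w.o.p.,

$$
\text{the left sides of (2)–(3), computed with }\mathbb A/\alpha_i\text{ and }\mathbb B/\beta_i,\text{ have modulus at least }N^{-2}.\tag{S11}
$$

## IV. Trajectories with prescribed persistence times

### A. Choice of a cycle

Let $\varepsilon$ now be as in Theorem 1. By (A3), we may restrict $I'$ to ranks whose neighbouring gaps, in both spectra, are at least $N^{-1-\varepsilon/2}$. Section III then gives, w.h.p., a cyclic rank $i$ with these gaps and with (S11).

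A coordinate of a uniform unit vector in dimension at most $N$ is smaller than $N^{-2}$ in modulus with probability $O(N^{-3/2})$. So by (S1), w.h.p. $|\mathbf x_j\cdot\mathbf y_j|\ge N^{-4}$ for all $j\le N$. The operators

$$
R=\sum_{j<i}\frac{\mathbf x_j\mathbf y_j^\top}{\mathbf x_j\cdot\mathbf y_j},\qquad Q=\sum_{j>i}\frac{\mathbf x_j\mathbf y_j^\top}{\mathbf x_j\cdot\mathbf y_j}
$$

then have norm at most $N^5$. By (S1), $R$ projects on $\mathcal A_{<i}$ along $\mathcal B_{\ge i}$, and $Q$ projects on $\mathcal B_{>i}$ along $\mathcal A_{\le i}$. The rest of the argument is deterministic.

### B. Construction of the trajectory

Take integers $\tau_k\ge N^{1+\varepsilon}$, extended in any way to $k\in\mathbb Z$ with the same bound. Define

$$
(\mathbb M_k,\mathbf n_k,\mathbf z_k,R_k,Q_k)=\begin{cases}(\mathbb A/\alpha_i,\ \mathbf a_i,\ \mathbf y_i,\ R^\top,\ Q^\top),&k\text{ odd},\\ (\mathbb B/\beta_i,\ \mathbf b_i,\ \mathbf x_i,\ R,\ Q),&k\text{ even}.\end{cases}
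$$

Let $P_k^<$ and $P_k^>$ project orthogonally on the eigenvectors of $\mathbb M_k$ of rank below and above $i$. Then

$$
P_k^<R_k=P_k^<,\qquad P_{k-1}^>Q_k=P_{k-1}^>,\qquad P_k^<Q_k=P_{k-1}^>R_k=0,\qquad P_k^<\mathbf z_k=P_{k-1}^>\mathbf z_k=0.\tag{S12}
$$

The gaps and (A1) imply that $\mathbb M_k^{-t}P_k^<$ and $\mathbb M_k^tP_k^>$ have norm at most $\delta=\exp(-cN^{\varepsilon/2})$ whenever $t\ge\tau_k/2$.

Letting $t\to\infty$ in (S11) shows that $\mathbf n_k\cdot\mathbf z_k$ and $\mathbf n_k\cdot\mathbf z_{k+1}$, which are positive by our choice of signs, are at least $N^{-2}$. Consider the sequences with $\sup_k\|\mathbf v_k-\mathbf z_k\|\le\frac12N^{-2}$. For them, the ratios

$$
c_k=\frac{\mathbf n_k\cdot\mathbf v_k}{\mathbf n_k\cdot\mathbf v_{k+1}}
$$

lie in $[\frac14N^{-2},4N^2]$ and have Lipschitz constant $O(N^4)$. On this complete metric space we solve

$$
\mathbf v_k=\mathbf z_k+c_kR_k\mathbb M_k^{-\tau_k}P_k^<\mathbf v_{k+1}+c_{k-1}^{-1}Q_k\mathbb M_{k-1}^{\tau_{k-1}}P_{k-1}^>\mathbf v_{k-1}.\tag{S13}
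$$

The last two terms have size and Lipschitz constant at most $N^C\delta$, uniformly in $(\tau_k)$. The contraction principle gives a solution, with $\|\mathbf v_k-\mathbf z_k\|\le N^C\delta$.

Apply $P_k^<$ to equation $k$ of (S13), apply $P_k^>$ to equation $k+1$, and use (S12). Together with the definition of $c_k$, this gives the three spectral components of

$$
\mathbb M_k^{\tau_k}\mathbf v_k=c_k\mathbf v_{k+1}.\tag{S14}
$$

It remains to check the signs. By (S14), for $0\le t\le\tau_k$,

$$
\mathbb M_k^t\mathbf v_k=\mathbb M_k^t(1-P_k^<)\mathbf v_k+c_k\mathbb M_k^{t-\tau_k}P_k^<\mathbf v_{k+1}=\mathbb M_k^tP_k^>\mathbf v_k+c_k\mathbb M_k^{t-\tau_k}(1-P_k^>)\mathbf v_{k+1}.
$$

The first expression handles the first half of the stay and the second handles the other half:

$$
\mathbb M_k^t\mathbf v_k=O(N^C\delta)+\begin{cases}\mathbb M_k^t\mathbf z_k,&0\le t\le\tau_k/2,\\ c_k\mathbb M_k^{t-\tau_k}\mathbf z_{k+1},&\tau_k/2<t<\tau_k.\end{cases}
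$$

By (2), (3) and (S11), $\mathbf e\cdot\mathbb M_k^t\mathbf v_k$ is positive for odd $k$ and negative for even $k$, with modulus at least $N^{-5}$, for all $0\le t<\tau_k$. Moreover $\|\mathbb M_k^t\mathbf v_k\|\le5N^2$.

Since $c_k>0$, the trajectory of (1) with $\mathbf v(0)=\mathbf v_1$ has persistence times exactly $\tau_1,\tau_2,\dots$. This proves Theorem 1(i).

### C. Entropy and Lyapunov exponents

Apply the construction with $\varepsilon/2$ in place of $\varepsilon$, to all sequences with $\tau_k\in\{T,T+1\}$, where $T=\lceil N^{1+\varepsilon/2}\rceil$. Take the closure of the set of directions visited. By the bounds just proved, it stays at distance at least $N^{-C}$ from $\mathbf e^\perp$, and one step multiplies norms there by at least $N^{-C}$. So the angular map is continuous on this compact set and maps it into itself.

Two sequences that differ among their first $n$ terms give orbits lying on opposite sides of $\mathbf e^\perp$ at some time $t\le n(T+1)$. This provides $2^n$ separated orbits. The entropy is therefore at least $\ln2/(T+1)\ge N^{-1-\varepsilon}$, which proves (ii).

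For (iii), choose $\gamma_2$ so small that, w.h.p., $\ln\beta_i>r_2-\varepsilon$ for all $i\in I$. W.h.p. we also have $\ln\alpha_i<r_1$. Let $n(t)$ be the number of stays begun by time $t$, and $f(t)$ the fraction of steps that used $\mathbb B$. From (S14) and the bounds on $c_k$ and $\|\mathbb M_k^t\mathbf v_k\|$,

$$
\lambda(t)=(1-f(t))\ln\alpha_i+f(t)\ln\beta_i+O\Big(\frac{n(t)\ln N}{t}\Big).
$$

Given $0\le f_-\le f_+\le1$, choose

$$
\tau_{2n-1}=\lceil N^{1+\varepsilon}+n(1-f_n)\rceil,\qquad \tau_{2n}=\lceil N^{1+\varepsilon}+nf_n\rceil,
$$

where $f_n$ equals $f_-$ and $f_+$ alternately on the ranges $j!\le n<(j+1)!$. Then $n(t)=O(\sqrt t)$, $\liminf f(t)=f_-$ and $\limsup f(t)=f_+$. Since $f(t+1)-f(t)\to0$, the limit points of $f(t)$ fill $[f_-,f_+]$. Every closed subinterval of $[\ln\alpha_i,\ln\beta_i]$ is thus the limit set of $\lambda(t)$ along one of our trajectories. This completes the proof of Theorem 1. ∎
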